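# The Memory Needed to Update a Matrix Powering Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Zhou and Woodruff groups together points whose rows are close in the $t$-th power of a symmetric similarity matrix. We determine how many bits must be kept about $n$ points so that the clusters can be recomputed after up to $m$ arbitrary new points arrive. Suppose that $t\ge2$ is fixed, similarities lie in $\{0,\dots,W\}$, $m,W\le n$, and the new clusters are separated by a fixed factor. Then the answer is $\min\{n^2,\,mW^2n^{t/2}\}$, up to polylogarithmic factors. The lower bound is unconditional. It holds with at most six clusters, even if $n/100$ points may be misplaced.

For $t=2$ and a fixed sequence of arrivals with 0/1 similarities, we also reduce the update time from $O(n^2)$ to $\tilde O(nk)$ for $k$ separated clusters. If the separation factor is at least a large constant times $\log n$, the time is $\tilde O(n)$ for any number of clusters.

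## 1. INTRODUCTION

Collections that need clustering usually keep growing. Consider a crawler that has grouped its pages by their links and then finds a few more pages. It would like to revise the groups without revisiting every old link, and ideally without having stored every old link.

Zhou and Woodruff [17] proposed to cluster by raising the similarity matrix to a power $t$ and comparing rows. They analyzed this rule on planted partitions, recommended $t=2$, and stressed that the rule makes sense for any similarity matrix. They also observed that a new point can be absorbed in $O(n^2)$ time. That update works with the entire old matrix. We ask how far it can be improved.

The answer depends sharply on $t$, as a rough calculation suggests. Take two points of degree $s$ in an expander. Their rows in the $t$-th power are about $s^{t/2}$ apart. Now add a point $z$ joined to half of the expander. The numbers of neighbors that our two points share with $z$ differ by about $\sqrt s$. For $t=2$ this is negligible. If $t\ge3$ and $z$ is also joined to a large clique, the remaining steps magnify the difference by $n^{t-5/2}$. It then dominates for $s$ up to $\sqrt n$ when $t=3$, and for $s$ up to $n$ when $t\ge4$. So one arrival can expose fine details of a graph with $ns$ edges.

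We turn this calculation into a graph that stores almost $s$ unrelated bisections, any one of which can be made to appear in the clustering by a suitable arrival. We then show that no example is substantially worse.

Section 2 states the update problem. Section 3 gives the model, earlier work and our results. Section 4 proves the memory bounds, Section 5 gives the fast update for squaring, and Section 6 lists open questions.

## 2. ONLINE MATRIX POWERING

Let $A$ be a symmetric matrix with entries in $\{0,\dots,W\}$. Diagonal entries may be nonzero. For points $x,x'$ put
$$d_t(x,x')=\|A^t(e_x-e_{x'})\|.$$
Norms are Euclidean for vectors and spectral for matrices. The algorithm of [17] places $x$ and $x'$ together when $d_t(x,x')^2<\epsilon$.

For $r>0$ and $K>1$, an *$(r,K)$-clustering* is a partition with $d_t\le r$ inside each part and $d_t>Kr$ between parts. There is at most one. When it exists, the algorithm returns it for every $\epsilon\in(r^2,K^2r^2]$.

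> **Update problem**
>
> *Old data:* a symmetric $n\times n$ matrix $M$.
>
> *New data:* a threshold $r$ and the rows of at most $m$ new points, which extend $M$ to $A=\begin{pmatrix}M&B\\B^T&F\end{pmatrix}$.
>
> *Output:* the $(r,K)$-clustering of $A$, if it exists.

Throughout, $t$ is fixed, $n$ is large, and $1\le m,W\le n$. Implicit constants may depend on $t$. A tilde hides powers of $\log n$ and, when $K$ is fixed, dependence on $K$.

### 2.1 A Connection to Hamming Distance

Our upper bounds use the fact that rows which are close after powering differ in few places before it.

**LEMMA 1.** *For every pair of points, $d_1^4\le2d_2^2$, $d_1^6\le4d_3^2$ and $d_2^3\le\sqrt2\,d_3^2$.*

PROOF. For $x\ne x'$, expand the unit vector $(e_x-e_{x'})/\sqrt2$ in an eigenbasis of $A$. This writes $d_j^2/2$ as the $j$-th moment of a nonnegative random variable, the squared eigenvalue. Hence $(d_j^2/2)^{1/j}$ is nondecreasing in $j$. □

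An integer vector $y$ has at most $\|y\|^2$ nonzero entries. So two rows of $A$ differ in at most $\sqrt2\,d_2$ places.

We also use random projections [1]. Let $G$ have $d_G=O(\eta^{-2}\log n)$ rows and independent uniform entries $\pm d_G^{-1/2}$. For each fixed $y$, we have $\|Gy\|\in(1\pm\eta)\|y\|$ with probability at least $1-n^{-10}$. We call $G$ a *projection of accuracy $\eta$*.

## 3. THE SUMMARY MODEL

A *scheme of size $S$* has an encoder and a decoder, which share random bits and have unlimited running time. The encoder maps $M$ to a summary of $S$ bits. The decoder sees the summary and the new data. For each input that has an $(r,K)$-clustering, it must output that clustering with probability at least $2/3$.

The guarantee in [17] concerns a few large clusters, allows a fraction of errors, and holds with probability $1/2$. We prove the lower bound under similar concessions. A *weak scheme* is designed for a single threshold $r$, and:

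- It need only handle inputs whose $(r,K)$-clustering has at most six parts, with every old point in a part of size at least $n/16$.
- Its output need only agree with that clustering after at most $n/100$ points are removed.
- It need only succeed with probability $1/2$.

### 3.1 Related Work

Mukherjee and Zhang [14] showed that comparing rows of a logarithmic power of a shifted adjacency matrix nearly matches spectral algorithms on planted partitions. Their setting is static. Nikolic, ElSeidy and Koch [15] maintain matrix powers by low-rank corrections, at quadratic cost per update. Anand, van den Brand and McCarty [2] obtain subquadratic vertex updates for several graph problems, assuming that the matrix is close to one of bounded VC-dimension. Polynomial lower bounds on update time in this area usually rest on a conjecture [8]. Our bounds assume no conjecture and no structure in the old matrix.

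The closest model is the dynamic sketching of Assadi, Khanna, Li and Tannen [4], of which ours is an instance. Their bounds concern matchings, cuts and related problems when edges are inserted among designated terminals. Andoni et al. [3] bound the size of sketches for quadratic forms of a fixed matrix. Their lower bound for cuts, like ours, exploits deviations of order $\sqrt s$ in neighborhoods of size $s$. We know of no earlier bound on summaries for updating a matrix powering clustering.

Several ingredients are borrowed. Storing many patterns in one sum comes from associative memories [12], and is close to the reduction from indexing to Gap-Hamming in [10]. We use 2-lifts as in [6, 13], and subsampling with sparse recovery as in [11]. Section 5 uses coordinate-sampling hashes [9], dyadic blocks [5], and the idea of multiplying by a row through its difference from a nearby row [7].

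### 3.2 Our Contribution

For $t\ge2$ define
$$R=\min\{n,\;mW^2n^{t/2-1}\}.$$
Theorems 5 and 7 together give the main result.

**Theorem.** *Fix $t\ge2$ and $K>1$. For $1\le m,W\le n$, the least size of a scheme is*
$$\tilde\Theta(nR)=\tilde\Theta\big(\min\{n^2,\;mW^2n^{t/2}\}\big).$$
*For a suitable threshold, the lower bound holds for weak schemes as well.*

For $t=1$, $\tilde O(n)$ bits always suffice. Some other cases, up to polylogarithmic factors:

| New data | $t=2$ | $t=3$ | $t\ge4$ |
|---|---|---|---|
| one point, 0/1 similarities | $n$ | $n^{3/2}$ | $n^2$ |
| $\sqrt n$ points, 0/1 similarities | $n^{3/2}$ | $n^2$ | $n^2$ |
| $n$ points, 0/1 similarities | $n^2$ | $n^2$ | $n^2$ |
| one point, $W=\sqrt n$ | $n^2$ | $n^2$ | $n^2$ |

It follows that for $t\ge4$ the quadratic update is nearly optimal among Boolean circuits, even circuits built for one particular old matrix (Corollary 8). For $t=2$ and 0/1 similarities the update can be made much faster. Theorem 9 processes each point of a fixed arrival sequence in $\tilde O(n)$ time and then answers pairwise tests, with margin $K$, in polylogarithmic time.

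## 4. MEMORY BOUNDS

### 4.1 Proof of the Lower Bound

We hide $J$ random bisections in the signs of a 2-lift of an expander. Expansion keeps the points on each side of the lift close together. The $k$-th batch of arrivals pulls them apart along the $k$-th bisection. A summary that serves every batch must then describe all $J$ bisections.

**Parameters.** Choose positive integers $b\le m$ and $\omega\le W$ that maximize $\mu=b\omega^2$ subject to $\mu\le4^{-t}n$. Increasing $b$ or $\omega$ by one multiplies $\mu$ by at most 4. So either $\mu=mW^2$ or $\mu\ge4^{-t-1}n$, and therefore
$$R_0:=\min\{n,\mu n^{t/2-1}\}=\Theta(R).$$
Let $L=C_0K$, where $C_0\ge4$ depends only on $t$ and is chosen later. The implicit constants in Lemmas 3 and 4 do not depend on $L$. Until the proof of Theorem 5, assume that
$$R_0\ge2\cdot36^2L^6\ln^3n.\tag{1}$$
Let $h$ be the power of two in $(n/16,n/8]$, and let $q=n-4h\ge n/2$. Let $s$ be the largest power of two not exceeding $R_0/(L^4\ln n)$. Set
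$$\kappa=6L\sqrt{s\ln n},\qquad J=\left\lfloor\frac{s}{36^2L^2\ln^2n}\right\rfloor .$$
By (1), $J\ge1$ and $J=\Omega(R/(L^6\log^3n))$. We also have
$$\kappa\le 6\sqrt{R_0}/L,\qquad\kappa\le s/6,\qquad s\le\min\{h,\;n/L,\;q/100\}.\tag{2}$$

**The expander.** For $s\ge3$, every $s$-regular bipartite graph has a 2-lift whose new eigenvalues have absolute value at most $2\sqrt{s-1}$ [13]. Apply this repeatedly, starting from $K_{s,s}$. We get an $s$-regular bipartite graph with $h$ left and $h$ right vertices. Its biadjacency matrix $H$ has second singular value at most $2\sqrt s$. The projection onto $K_{s,s}$ gives each right vertex $c$ a color $\chi(c)\in[s]$, and each left vertex has exactly one neighbor of each color.

Given vectors $X_1,\dots,X_h\in\{\pm1\}^s$, define the signed matrix
$$U_{ic}=H_{ic}\,X_i(\chi(c)).$$
Let $g_1,\dots,g_J$ be distinct rows of an $s\times s$ Hadamard matrix. For a given $k\in[J]$ define
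$$y_0(c)=g_k(\chi(c)),\qquad y_1=Uy_0,\qquad y_2=U^Ty_1,\qquad y_3=Uy_2,\quad\dots$$
Note that $y_1(i)=X_i\cdot g_k$. The next lemma is proved in the appendix.

**LEMMA 2.** *Let $\xi\in\{\pm1\}^{h\times J}$ be uniform. There is a randomized choice of $X_1,\dots,X_h$, given $\xi$, such that with probability at least $1-1/n$ the following hold for all $k$:*

*(a) $|y_1(i)-\kappa\xi_{ik}|\le\kappa/L$ for every $i$;*

*(b) $\|U\|\le4\kappa$;*

*(c) $\|y_2\|_\infty\le5\kappa^2$.*

Assume (a)–(c) for now. Each row and column of $U$ has $s$ nonzero entries, so
$$\|y_j\|_\infty\le2\kappa s^{j-1}\qquad(j\ge1).\tag{3}$$

**The old matrix.** The *lift* has left points $i^\sigma$ and right points $c^\tau$, for $i,c\in[h]$ and $\sigma,\tau\in\{\pm1\}$. Join $i^\sigma$ to $c^\tau$ when $U_{ic}=\sigma\tau$. Add a disjoint clique $Q$ on $q$ points, with loops. Let $M$ be the 0/1 adjacency matrix of this graph.

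Passing to sums and differences of paired points turns the biadjacency matrix of the lift into $H\oplus U$. If $x,x'$ lie on the same side, then $e_x-e_{x'}$ is orthogonal to the indicator vectors of both sides. Since $2\sqrt s\le4\kappa$, it follows that
$$\|M^t(e_x-e_{x'})\|\le\sqrt2\,(4\kappa)^t.\tag{4}$$

**The $k$-th batch.** Let $T=\{c^{\,y_0(c)}:c\in[h]\}$. The batch is a set $Z$ of $b$ new points. Each has similarity $\omega$ to every point of $T\cup Q$, and similarity 0 to all other points, including those of $Z$. The batch does not depend on $\xi$ or $M$.

We will show that the clusters are
$$V^+=\{i^{\,\xi_{ik}}:i\in[h]\},\quad V^-=\{i^{-\xi_{ik}}:i\in[h]\},\quad T,\quad\bar T,\quad Q,\quad Z,\tag{5}$$
where $\bar T$ is the set of right points outside $T$.

Pad $M$ with zeros to the size of $A$. Put $\zeta=\omega\mathbf 1_Z$ and $a=\mathbf 1_T+\mathbf 1_Q$, so that $A=M+\zeta a^T+a\zeta^T$. We use the identity
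$$A^t=M^t+\sum_{j=0}^{t-1}A^{t-1-j}(A-M)M^j.\tag{6}$$
For $x$ in the lift, $M^je_x$ is supported on the lift. Hence
$$A^te_x=M^te_x+\sum_{j=0}^{t-1}\beta_j(x)\,A^{t-1-j}\zeta,\qquad\text{where }\beta_j(x)=(M^j\mathbf 1_T)_x\in[0,s^j].\tag{7}$$
By induction on $j$,
$$\beta_j(v^\sigma)=\tfrac12\big(s^j+\sigma y_j(v)\big)\tag{8}$$
if $v$ is a left vertex and $j$ is odd, or $v$ is a right vertex and $j$ is even. Otherwise $\beta_j(v^\sigma)=0$. For a pair $x,x'$ in the lift write $\delta_j=\beta_j(x)-\beta_j(x')$. If they lie on the same side, then $|\delta_j|\le\|y_j\|_\infty$.

Let $N_j=\|A^j\zeta\|$. Since $A\zeta=\mu a$ and $\|A\|\le n+\sqrt{\mu n}\le2n$,
$$N_0=\sqrt\mu,\qquad N_j\le\mu\sqrt n\,(2n)^{j-1}\quad(j\ge1).\tag{9}$$
Finally, let $\Lambda=\sqrt\mu$ if $t=2$, and $\Lambda=\mu n^{t-5/2}$ if $t\ge3$. Then $N_{t-2}=O(\Lambda)$.

**LEMMA 3.** *Each set in (5) has $d_t$-diameter $O(\kappa\Lambda/L)$.*

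PROOF. The points of $Q$ have identical rows in $A$, and so do the points of $Z$. Let $x,x'$ lie in one of the other four sets. Then $\delta_0=0$, and $|\delta_1|\le\kappa/L$ by (a) and (8). By (4) and (7),
$$d_t(x,x')\le\sqrt2(4\kappa)^t+\frac\kappa LN_{t-2}+\sum_{j=2}^{t-1}\|y_j\|_\infty N_{t-1-j}.$$

We have $R_0^{(t-1)/2}\le\Lambda$. For $t=2,3$ this is the inequality $R_0\le\mu n^{t/2-1}$. For $t\ge4$ it follows from $R_0\le n$ and $(t-1)/2\le t-5/2$. By (2), the first term is therefore $O(\kappa\Lambda/L)$. So is the second.

For $2\le j\le t-2$, (3) and (9) bound the $j$-th summand by $O(\kappa\Lambda(s/n)^{j-1})=O(\kappa\Lambda/L)$.

It remains to bound the summand $j=t-1$ when $t\ge3$. For $t=3$, (c) bounds it by $5\kappa^2\sqrt\mu=O(\kappa\sqrt{n\mu}/L)$. For $t\ge4$, (b) bounds it by
$$\sqrt n\,(4\kappa)^{t-1}\sqrt\mu=O\big(\kappa\sqrt\mu\,n^{(t-1)/2}/L\big).$$
Both bounds are $O(\kappa\Lambda/L)$. □

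**LEMMA 4.** *Points in different sets of (5) are at distance $\Omega(\kappa\Lambda)$.*

PROOF. The vector $A^j\zeta$ takes a single value $p_j$ on $Q$. We have $p_0=0$ and $p_1=\mu$, and $p_{j+1}\ge qp_j$ because all entries are nonnegative. Likewise $A^te_x$ takes a single value $\phi(x)$ on $Q$, and
$$d_t(x,x')\ge\sqrt q\,|\phi(x)-\phi(x')|.$$
For $x$ in the lift, (7) gives $\phi(x)=\sum_j\beta_j(x)p_{t-1-j}$.

*Step 1: separating $T$, $Q$, $Z$ and the rest.* Let $P=p_{t-1}\ge\mu q^{t-2}$. Since $\beta_j\le s^j$ and $s\le q/100$, we have $\phi\in[P,2P]$ on $T$, and $\phi\le P/2$ on the rest of the lift.

Fix $o\in Q$. Put $v=A^{t-1}e_o$ and $\Gamma=\mathbf 1_Q\cdot v$. Counting walks inside $Q$ gives $\Gamma\ge q^{t-1}$. By (9) and $\mu\le4^{-t}n$,
$$P\le N_{t-1}/\sqrt q\le\sqrt2\,\mu(2n)^{t-2}\le\Gamma/5.$$
By symmetry $\phi(x)=(Av)_x$, and $\zeta\cdot v=P$. So $\phi=\Gamma+P$ on $Q$, and $\phi=\omega(\Gamma+\mathbf 1_T\cdot v)$ on $Z$. Applying (7) with exponent $t-1$ gives
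$$0\le\mathbf 1_T\cdot v\le2hp_{t-2}\le P/2.$$
Thus the value on $Z$ lies in $[\Gamma,\Gamma+P/2]$ if $\omega=1$, and is at least $2\Gamma$ otherwise.

In either case, the values of $\phi$ on different groups differ by at least $P/2$. The corresponding distances are $\Omega(\mu n^{t-3/2})$. This is $\Omega(\kappa\Lambda)$, since $\kappa=O(\sqrt n)$.

*Step 2: separating $V^+$, $V^-$ and $\bar T$.* Let $x,x'$ lie in two different ones of these sets. Then $\delta_0=0$. We claim that
$$|\delta_1|\ge\kappa/2,\qquad|\delta_j|\le4s^{j-1}|\delta_1|\quad(j\ge2).$$
For $V^+$ against $V^-$, this follows from (a), (3) and (8). For a left point against $\bar T$, it follows from $|\delta_1|\ge(s-2\kappa)/2\ge s/3$ and $|\delta_j|\le s^j$.

If $t=2$, the restriction of $A^2(e_x-e_{x'})$ to $Z$ is $\delta_1\zeta$, whose norm is at least $\kappa\Lambda/2$. If $t\ge3$, then
$$|\phi(x)-\phi(x')|\ge|\delta_1|\,p_{t-2}\Big(1-4\sum_{j\ge2}(s/q)^{j-1}\Big)\ge\frac{\kappa\mu q^{t-3}}4 .$$
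Multiplying by $\sqrt q$ gives $\Omega(\kappa\Lambda)$. □

**THEOREM 5.** *Fix $t\ge2$. For all $K>1$ and $1\le m,W\le n$ there is a threshold $r$ for which every weak scheme has size $\Omega\big(nR/(K^6\log^3n)\big)$.*

PROOF. Suppose first that (1) holds. Write the bounds of Lemmas 3 and 4 as $C_1\kappa\Lambda/L$ and $c_1\kappa\Lambda$. Take $C_0>C_1/c_1$ and $r=C_1\kappa\Lambda/L$. Whenever (a)–(c) hold, the partition (5) is the $(r,K)$-clustering after the $k$-th batch. It has six parts, and those containing old points have size at least $n/16$.

Draw $\xi$ and $M$ as in Lemma 2. Let $\mathcal S$ be the summary and $\mathcal R$ the shared random bits. Fix $k$ and run the decoder on the $k$-th batch. With probability at least $(1-1/n)/2\ge1/3$, some part of its output differs from $V^+$ in at most $n/100\le0.16h$ points. Recording which points $i^{+1}$ lie in that part gives the column $\xi_{\cdot k}$ with at most $0.16h$ errors.

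There are at most $2n$ parts, and the binary entropy of $0.16$ is below $0.64$. So $(\mathcal S,\mathcal R)$ determines a list of at most $2n\cdot2^{0.64h}\le2^{2h/3}$ vectors that contains $\xi_{\cdot k}$ with probability at least $1/3$. Writing $\mathsf H$ for entropy,
$$\mathsf H(\xi_{\cdot k}\mid\mathcal S,\mathcal R)\le1+\tfrac13\cdot\tfrac{2h}3+\tfrac23h=1+\tfrac{8h}9.$$
Since $\xi$ is uniform and independent of $\mathcal R$,
$$S\ge Jh-\sum_k\mathsf H(\xi_{\cdot k}\mid\mathcal S,\mathcal R)\ge J(h/9-1).$$
This is the stated bound.

If (1) fails, it suffices to prove $S=\Omega(n)$. Draw a uniform $\xi\in\{\pm1\}^h$. Let $M$ consist of three cliques with loops: $\{i^{\xi_i}\}$, $\{i^{-\xi_i}\}$ and the remaining $n-2h$ points. Let one isolated point arrive, and take $r=1/(2K)$. Distances are 0 inside these four sets and at least 1 between them. The same entropy argument applies with $J=1$. □

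### 4.2 Optimality of the Bound

The decoder will need inner products of new rows with vectors that it knows only through a sketch. The following sketch is exact on short integer vectors and approximate on long ones.

**LEMMA 6.** *For each integer $D\ge1$ there is a random additive map $\Phi$ on $\mathbb Z^n$, with values of $\tilde O(D)$ bits, that has the following property. Fix $y\in\mathbb Z^n$ with $\|y\|_\infty\le n^4$, fix $v\in[0,W]^n$, and let $\nu=\min\{n,\|y\|^2\}$. With probability at least $1-n^{-9}$, an estimate of $v\cdot y$ computed from $\Phi(y)$ and $v$ has squared error at most $W^2\nu\|y\|^2/D$, and has no error if $\nu\le D$.*

PROOF. The map $\Phi$ includes a projection of constant accuracy, which yields a number $\hat\nu\in[\nu,2\nu]$.

For each rate $p=2^{-j}\in[1/n,1]$, sample a set $I\subseteq[n]$ by including each index independently with probability $p$. Store the sums $\sum_{c\in I}y_cc^l$ for $0\le l<512D$, modulo a prime between $3n^4$ and $6n^4$. Any $512D$ or fewer columns of this Vandermonde system are independent. So $y|_I$ can be recovered whenever it has at most $256D$ nonzero entries. Make $O(\log n)$ independent repetitions of this sampling.

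The decoder uses the largest rate with $p\hat\nu\le32D$. Then $p\nu\le32D$, and either $p=1$ or $p\ge8D/\nu$. Recall that $y$ has at most $\nu$ nonzero entries. If $p=1$, which includes the case $\nu\le D$, the decoder recovers $y$ itself.

Otherwise, by Markov's inequality, it recovers $y|_I$ with probability at least $7/8$. The estimate $p^{-1}\sum_{c\in I}v_cy_c$ is unbiased and has variance at most $W^2\nu\|y\|^2/(8D)$. By Chebyshev's inequality, one repetition meets the error bound with probability at least $3/4$. Take the median of the repetitions. □

**THEOREM 7.** *Fix $t\ge2$ and $\eta\in(0,1/2)$. There is a summary of $\tilde O(nR/\eta^2)$ bits from which, for any fixed new data, all distances $d_t$ can be estimated within a factor $1\pm\eta$ with probability at least $1-1/n$. For $t=1$, $\tilde O(n/\eta^2)$ bits suffice.*

Taking $(1+\eta)/(1-\eta)<K$ turns this into a scheme.

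PROOF. If $t\ge2$ and $R=n$, store $M$. This covers every $t\ge4$. Now let $t\in\{2,3\}$ and $R=mW^2n^{t/2-1}$. Take $\Phi$ from Lemma 6 with $D=\lceil100R/\eta^2\rceil$, and an independent projection $G$ of accuracy $\eta/2$. Store $\Phi(M^je_c)$ and $GM^je_c$ for all $c\in[n]$ and $0\le j\le3$.

Fix a pair $x,x'$ and let $w_j=A^j(e_x-e_{x'})$. Split it into old and new coordinates as $w_j=(w_j',w_j'')$. Then
$$w_{j+1}'=Mw_j'+Bw_j'',\qquad w_{j+1}''=B^Tw_j'+Fw_j''.$$
The decoder knows $w_0$ and $w_1''$. Each of $w_1'$, $w_2'$ and $Mw_2'$ has the form $\sum_{j\le3}M^jv_j$ with known integer vectors $v_j$. So the decoder can compute their images under $\Phi$ and $G$ exactly.

Estimate $B^Tw_1'$ by Lemma 6, one column of $B$ at a time. This gives an estimate $w_2''+\varepsilon$ of $w_2''$. The error vanishes unless $d_1^2>D$, so we have both
$$\|\varepsilon\|^2\le\frac{mW^2d_1^4}D\qquad\text{and}\qquad\|\varepsilon\|^2\le\frac{mW^2d_1^6}{D^2}.\tag{10}$$

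For $t=2$, let $\tilde w=(w_2',w_2''+\varepsilon)$. By Lemma 1 and the first bound in (10), $\|\tilde w-w_2\|^2\le2Rd_2^2/D$.

For $t=3$, also estimate $B^Tw_2'$, with error $\varepsilon'$. Since $\min\{n,d_2^2\}\le\sqrt n\,d_2$, Lemmas 6 and 1 give
$$\|\varepsilon'\|^2\le mW^2\sqrt n\,d_2^3/D\le\sqrt2\,Rd_3^2/D.$$
Substituting both estimates into the recurrence defines
$$\tilde w=w_3+\binom BF\varepsilon+\binom0{\varepsilon'}.$$
The matrix $\binom BF$ has squared norm at most $2nmW^2$. By Lemma 1 and the second bound in (10), the middle term has squared norm at most $8R^2d_3^2/D^2$.

In both cases $\|\tilde w-w_t\|\le\eta d_t/4$. The decoder knows the new part $\tilde w''$ and can compute $G\tilde w'$. Since $\tilde w$ is independent of $G$, the quantity $(\|G\tilde w'\|^2+\|\tilde w''\|^2)^{1/2}$ lies in $(1\pm\eta)d_t$ with high probability. A union bound over all pairs and all columns of $B$ gives the claim.

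For $t=1$, store only $GM$, and estimate $d_1$ from $Gw_1'$ and $w_1''$. □

### 4.3 Streams and Circuits

**COROLLARY 8.** *Fix $K>1$ and let similarities be 0/1.*

*(i) For each fixed $t\ge2$, an algorithm that reads each arriving row once, and outputs the final $(r,K)$-clustering with probability $2/3$ whenever it exists, needs $\tilde\Omega(n^2)$ bits of memory for some $r$.*

*(ii) For each fixed $t\ge3$ there are $M$ and $r$ with the following property. Every Boolean circuit of fan-in two that maps one new row to the $(r,K)$-clustering, whenever it exists, has $\tilde\Omega(\min\{n^2,n^{t/2}\})$ gates.*

PROOF. For (i), the memory contents after half of the arrivals form a summary, and Theorem 5 applies with equally many old and new points.

For (ii), a circuit with $g$ gates and $O(n\log n)$ outputs is described by $O((g+n\log n)\log(g+n))$ bits. If every $M$ had such a circuit, these descriptions would be summaries for $m=1$. Apply Theorem 5. □

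For $t\ge4$, part (ii) is tight up to polylogarithmic factors. Hard-wire $M^{2t}$, and compute $A^{2t}$ from identity (6) using $O(1)$ matrix-vector and outer products. The entries of $A^{2t}$ give all the distances $d_t$.

## 5. UPDATE TIME FOR SQUARING

For $t=2$ and 0/1 similarities, Theorem 7 handles $m$ arrivals with $\tilde O(m)$ samples per point. That is only $\tilde O(1)$ samples per point per arrival. We turn this into a running time by using blocks of every dyadic length at once. Notation introduced in this section is local to it.

**THEOREM 9.** *Let $t=2$ and fix $K>1$. Suppose that $n$ points with 0/1 similarities arrive one at a time, where $n$ is known and the sequence is fixed in advance. There is a randomized word-RAM data structure with $\tilde O(n^2)$ bits of memory and worst-case time $\tilde O(n)$ per arrival that supports the following queries. Each answer is correct with probability at least $1-n^{-3}$.*

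*(i) Given $i,j,r$, it answers in time $\tilde O(1)$. The answer is "same" if $d_2(i,j)\le r$ and "different" if $d_2(i,j)>Kr$. Hence an $(r,K)$-clustering with $k$ parts can be found in time $\tilde O(nk)$.*

*(ii) Given $r$, it finds the $(r,C\log n)$-clustering, if one exists, in time $\tilde O(n)$. Here $C$ is an absolute constant.*

A new row has up to $n$ entries, so the time per arrival is nearly optimal. By Corollary 8, so is the memory.

PROOF. Let $A$ be the final matrix. After $\tau$ arrivals we know its leading $\tau\times\tau$ submatrix. Fix $\eta\le1/8$ so small that $(1+\eta)(1+2\eta)<(1-\eta)(K-2\eta)$. For each power of two $\lambda\in[1,2n^{3/2}]$ we run $O(\log n)$ independent copies of the following structure.

*Random choices.* Let $\sigma$ be the least power of two that is at least $40\lambda\ln n$. Let $D=\Theta(\eta^{-2}\log^4n)$ be a sufficiently large power of two. Sample a set $S_*\subseteq[n]$ at rate $1/(4\lambda)$. For each level $0\le\ell\le\log_2n$, sample $S_\ell\subseteq[n]$ at rate $p_\ell=\min\{1,2^\ell D/\sigma\}$. Let $G$ be an independent projection of accuracy $\eta$, with columns $G_v$.

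Two points share a *bucket* at time $\tau$ if their rows agree on $S_*\cap[\tau]$. With probability at least $1-n^{-7}$, for every $e\le n$, any two rows that agree on $S_*\cap[e]$ differ in at most $\sigma$ places of $[e]$.

*Listing differences.* Choose independent uniform residues $\gamma_c$ modulo a prime of order $n^{10}$. For each sampled set $S$, each row $i$ and each $e\le\tau$, store the fingerprint $\sum_{c\in S\cap[e]}\gamma_cA_{ic}$. Do the same for $S=[n]$. This costs $\tilde O(n)$ per arrival.

With probability at least $1-n^{-5}$, the fingerprints correctly decide whether any two rows agree on any interval of any of these sets. Binary search then lists the places of $S\cap[e]$ where two rows differ, in $O(\log n)$ time per place.

*Tables.* A level-$\ell$ block is an interval $I=(e_I-2^\ell,e_I]$, where $e_I$ is a positive multiple of $2^\ell$. As its points arrive, accumulate
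$$z_I(c)=p_\ell^{-1}\sum_{v\in I,\;v>c}A_{vc}G_v\qquad(c\in S_\ell\cap[e_I]).$$
Let $\pi_I(i)$ be the first point whose row agrees with row $i$ on $S_*\cap[e_I]$. The table of $I$ holds
$$Y_I(i)=\sum_{c\in S_\ell\cap[e_I]}\big(A_{ic}-A_{\pi_I(i),c}\big)\,z_I(c).$$
We fill it in order of $i$, finding $\pi_I(i)$ in a search tree of fingerprints. By a Chernoff bound, with probability at least $1-n^{-5}$ every such sum involves at most $2^{\ell+1}D$ places where the two rows differ. We stop listing at that number. So one entry always costs $\tilde O(2^\ell)$ time.

When point $c$ arrives we also compute $z(c)=\sum_{v\le c}A_{vc}G_v$. We maintain $Y_*(i)=\sum_{c\le\tau}A_{ic}z(c)$ exactly, at cost $\tilde O(n)$ per arrival.

*Schedule.* At each of the times $e_I,\dots,e_I+2^\ell-1$, fill up to $\lceil n/2^\ell\rceil$ further entries of the table of $I$. At the last of these times the table covers all points present, and we call $I$ *ready*. At each level, keep the two latest ready tables and extend them by one entry per arrival. The total cost is $\tilde O(n)$ per arrival.

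At time $\tau$, the ready blocks of level $\ell$ end at
$$\tau_\ell=2^\ell\max\{0,\lfloor(\tau+1)/2^\ell\rfloor-1\}.$$
We have $\tau_0=\tau$, $\tau_\ell-\tau_{\ell+1}\in\{0,2^\ell,2^{\ell+1}\}$, and $\tau_\ell=0$ once $2^\ell>n$. So the intervals $(\tau_{\ell+1},\tau_\ell]$ partition $[\tau]$ into kept blocks, at most two per level. Let $Y(i)$ be $Y_*(i)$ plus the sum of $Y_I(i)$ over these blocks.

*Accuracy.* Suppose that $i$ and $j$ share a bucket at time $\tau$. Let $u_c=A_{ic}-A_{jc}$ for $c\le\tau$. Then $\pi_I(i)=\pi_I(j)$ for every block used, so the terms involving these points cancel. Thus $Y(i)-Y(j)=\sum_{v\le\tau}\tilde y_vG_v$, where for $v$ in a block of level $\ell$,
$$\tilde y_v=\sum_{v\le c\le\tau}A_{vc}u_c+p_\ell^{-1}\sum_{c<v,\;c\in S_\ell}A_{vc}u_c.$$
This is an unbiased estimate of $y_v=\sum_{c\le\tau}A_{vc}u_c$, and $\|y\|=d_2(i,j)$.

The estimate is exact if $p_\ell=1$. Otherwise $\sigma p_\ell\ge D$. Since $u$ has at most $\sigma$ nonzero entries, Bernstein's inequality gives, with probability at least $1-n^{-10}$,
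$$(\tilde y_v-y_v)^2=O\Big(\frac{\sigma\log n}{p_\ell}\Big)=O\Big(\frac{\sigma^2\log n}{2^\ell D}\Big).$$
Level $\ell$ contains at most $2^{\ell+1}$ values of $v$. Hence $\|\tilde y-y\|^2=O(\sigma^2\log^2n/D)\le\eta^2\lambda^2$. The vector $\tilde y$ is independent of $G$, so
$$(1-\eta)(d_2-\eta\lambda)\le\|Y(i)-Y(j)\|\le(1+\eta)(d_2+\eta\lambda).\tag{11}$$
By a union bound, with probability at least $1-n^{-4}$ this holds in every copy, at every time, for every pair sharing a bucket.

*Queries.* Distances are at most $n^{3/2}$, so larger thresholds are trivial. If $r<1$, then $d_2\le r$ exactly when the two rows are equal, which the fingerprints decide. Otherwise use the copies with $\lambda\in[r,2r)$. By Lemma 1, a pair with $d_2\le r$ differs in at most $\sqrt2\,r$ places. So it shares a bucket with probability above $1/2$ in each copy.

For (i), answer "same" if in some copy the pair shares a bucket and $\|Y(i)-Y(j)\|\le(1+\eta)(1+2\eta)r$. This is correct by (11) and the choice of $\eta$. To find a clustering, test each point against one member of each part found so far.

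For (ii), use a structure with $\eta=1/8$, so that $d_G=O(\log n)$. In each copy, place the vectors $Y(i)$ in a randomly shifted grid of side $4r\sqrt{d_G}$. Merge all points that share both a bucket and a cell, and output the components formed by the merges in all copies. Sorting does this in time $\tilde O(n)$.

A pair from one cluster that shares a bucket has $\|Y(i)-Y(j)\|\le2r$, so it shares a cell with probability at least $1/2$. With enough copies, all pairs from the same cluster are merged with probability at least $1-n^{-4}$. A cell has diameter $4rd_G$. So by (11), no pair with $d_2>Cr\log n$ is merged when $C$ is large enough. □

## 6. FUTURE DIRECTIONS

Corollary 8 bounds circuit size, and it does not give a time lower bound for general data structures. For $t=3$, can a long sequence of 0/1 arrivals be processed in $\tilde O(n^{3/2})$ time each, matching the size of a summary for one arrival?

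Our memory bounds are tight up to polylogarithmic factors for fixed $K$. We do not know the right dependence on $K$ when it is a power of $n$.

The hard instances are constructed adversarially and are not drawn from the planted partition model. It would be useful to identify models of growing graphs in which higher powers admit small summaries.

## APPENDIX

### A. PROOF OF LEMMA 2 (STORING THE BISECTIONS)

PROOF. Let $\theta=\kappa/s$. Then $\theta^2s=36L^2\ln n$ and $\theta^2J\le1/(36\ln n)$. For each $i$ put
$$f_i=\theta\sum_{k=1}^J\xi_{ik}g_k\in\mathbb R^s.$$
Given $\xi$, let the entries $X_i(l)$ be independent signs, with means $f_i(l)$ truncated to $[-1,1]$. Unconditionally, the vectors $X_1,\dots,X_h$ are independent and identically distributed.

*Part (a).* By Hoeffding's inequality, a given entry of $f_i$ is truncated with probability at most $2\exp(-1/(2\theta^2J))\le2n^{-18}$. If no entry of $f_i$ is truncated, orthogonality of the $g_k$ gives $\mathbf E[X_i\cdot g_k\mid\xi]=\kappa\xi_{ik}$. By Hoeffding's inequality again, a deviation larger than $\kappa/L=6\sqrt{s\ln n}$ has probability at most $2n^{-18}$. So for a given $i$, (a) holds for all $k$ with probability at least $1-n^{-16}$.

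*Second moments.* Let $\Sigma=\mathbf E[X_iX_i^T]$. Its diagonal entries are 1. Each off-diagonal entry is the expected product of two truncated means. Since $|f_i(l)|\le n$, truncation changes that expectation by at most $4n^{-16}$. Therefore
$$\Sigma=(1-\theta^2J)I+\theta^2\sum_kg_kg_k^T+E,$$
where all entries of $E$ have absolute value at most $n^{-3}$. The matrix $\sum_kg_kg_k^T$ has norm $s$ and maps each $g_k$ to $sg_k$. Hence
$$\max\big\{\|\Sigma\|,\ \|\Sigma g_k\|_\infty\big\}\le2+\theta^2s\le2\kappa^2/s.\tag{12}$$

*Part (b).* We use the following consequence of the matrix Chernoff bound [16, Theorem 1.1]. If $Y_i$ are independent positive semidefinite $h\times h$ matrices with $\|Y_i\|\le s$ and $\|\sum_i\mathbf EY_i\|\le\alpha$, then
$$\Pr\Big[\big\|\textstyle\sum_iY_i\big\|\ge8\alpha\Big]\le h\,(e/8)^{8\alpha/s}.$$
Let $Y_i$ be the outer product of the $i$-th row of $U$ with itself. Then $\|Y_i\|=s$ and $\sum_iY_i=U^TU$.

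By (12), $\mathbf EY_i$ is at most $2\kappa^2/s$ times the coordinate projection onto the neighbors of $i$, in the semidefinite order. Every right vertex has $s$ neighbors, so we may take $\alpha=2\kappa^2$. Since $8\alpha/s\ge576\ln n$ and $e/8<1/e$, part (b) fails with probability at most $n^{-16}$.

*Part (c).* Fix $k$ and $c$. Then
$$y_2(c)=\sum_{i:\,H_{ic}=1}X_i(\chi(c))\,(X_i\cdot g_k)$$
is a sum of $s$ independent terms, each with mean $(\Sigma g_k)(\chi(c))$. By (12), $|\mathbf E\,y_2(c)|\le2\kappa^2$.

Every term has absolute value at most $s$. By part (a), it exceeds $2\kappa$ in absolute value with probability at most $n^{-16}$. Truncating all terms to $[-2\kappa,2\kappa]$ therefore changes the sum with probability at most $n^{-15}$, and changes its mean by at most 1.

By Hoeffding's inequality, the truncated sum is within $12\kappa\sqrt{s\ln n}=2\kappa^2/L$ of its mean, except with probability $2n^{-18}$. So $|y_2(c)|\le5\kappa^2$ except with probability $2n^{-15}$.

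A union bound over $i$, $k$ and $c$ completes the proof. □
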